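\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}

\title{What an a priori bound is worth in Carleman linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for Carleman truncations often assume that the exact trajectory stays in a ball of radius $R$. We determine how much time of guaranteed convergence such assumptions buy as $R\to0$. We consider polynomial systems with an equilibrium at the origin, bounded nonlinear coefficients and logarithmic norm at most $\mu>0$, in the worst case over all dimensions. Put $L=\log(1/R)$. On this class, the estimates of Forets--Pouly and Boreale--Collodi guarantee at most the horizon $L/\mu+O(1)$, which already follows from $\|x_0\|\le R$. We prove that if the bound holds for $m$ trajectories, starting at fixed multiples $sx_0$ with $0<|s|\le1$ and including $x_0$, then the optimal horizon is $(1+\lceil\log_2(m+1)\rceil)L/\mu+O(\log L)$. If it holds for the whole segment from $0$ to $x_0$, the optimal horizon is asymptotic to $(L/\mu)\log_2L$, and we find it up to $O(\log^2L)$. If it holds for a box around $x_0$ of half-width $\delta R$, with $0<\delta<1/4$ fixed, the optimal horizon is of order $\delta/R$. Quadratic systems show that all three results are sharp.
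\end{abstract}

\section{Introduction}\label{sec:intro}

A reachability algorithm encloses all trajectories that start in a given set \cite{AFG}. Enclosures are easiest to propagate when the dynamics are linear, and \emph{Carleman linearization} \cite{Carleman} is one way to make them so. A polynomial differential equation is rewritten as an infinite linear system in the monomials of the state, and the monomials of degree above $D$ are dropped. The construction is used in verification \cite{FS} and in quantum algorithms \cite{Liu,Jennings}. In both settings one needs to know on which time intervals the truncation converges as $D\to\infty$.

Two general answers, by Forets and Pouly \cite[Th.~4.2]{FP} and by Boreale and Collodi \cite{BC}, start from an \emph{a priori bound} $\|x(t;x_0)\|\le R$ on the exact trajectory. Boreale and Collodi observe that in a reachability computation this bound would be taken from the current reachset \cite[Rem.~1]{BC}. It would then hold for a whole set of trajectories, although their theorem uses only one. The horizons obtained in these works hardly reflect the assumption. Let $\mu>0$ be the logarithmic norm of the linear part, $C$ the size of the nonlinear coefficients, $p$ the degree, and $R\le1$. The geometric corollaries of \cite{BC} give convergence up to time
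\begin{equation}\label{eq:known}
 \frac1{(p-1)\mu}\log\Bigl(1+\frac{\mu}{CR}\Bigr),
\end{equation}
and for $p=2$ this is also the horizon of \cite[Th.~4.2]{FP}. As $R\to0$, it is at most $L/\mu+O(1)$, where $L=\log(1/R)$. That much follows from $\|x_0\|\le R$ alone.

We therefore ask what the a priori bound is really worth. \emph{How long must the truncation converge if we know that one trajectory, or $m$ trajectories, or a continuum of them, stay bounded by $R$?} We answer this for fixed $\mu,C>0$ and $R\to0$, in the worst case over polynomial systems of all dimensions and degrees with an equilibrium at the origin. Table~\ref{tab:main} gives the leading terms.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Initial states whose trajectories are bounded by $R$ & Optimal horizon & Reference\\
\midrule
none; only $\|x_0\|\le R$ & $L/\mu$ & Remark~\ref{rem}\\
$x_0$ & $2L/\mu$ & Theorem~\ref{thm:finite}\\
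$m$ fixed multiples $sx_0$, $0<|s|\le1$, including $x_0$ & $(1+\lceil\log_2(m+1)\rceil)L/\mu$ & Theorem~\ref{thm:finite}\\
the segment from $0$ to $x_0$ & $(L/\mu)\log_2L$ & Theorem~\ref{thm:segment}\\
$x_0+[-\delta R,\delta R]^n$, $0<\delta<1/4$ fixed & order $\delta e^L/C$ & Theorem~\ref{thm:box}\\
\bottomrule
\end{tabular}
\caption{Guaranteed convergence horizons as $R=e^{-L}\to0$.}\label{tab:main}
\end{table}

Thus one bounded trajectory doubles the horizon, and a second triples it. A third adds nothing to leading order. Each further gain of $L/\mu$ requires twice as many trajectories, and the whole segment is worth no more than about $L$ well-placed ones. A box of initial states behaves differently: it gives a guarantee in which the logarithmic norm does not appear. Throughout, the approximation is the ordinary Carleman truncation at $x_0$. The other trajectories enter only through the bound.

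The staircase in $m$ has a simple cause. On the line $\lambda\mapsto\lambda x_0$, the flow is close to a polynomial in $\lambda$ of size about $R$. The nonlinearity can square this polynomial, which doubles its degree and reduces its size to $R^2$. The linear part then needs time $L/\mu$ to restore the size $R$. Bounds at $m$ real points control the polynomial as long as its degree is at most $m$. Our lower bounds show that no system does better than such repeated squaring, and our upper bounds come from systems that carry it out. For the segment, the extremal system iterates the logistic map.

\paragraph*{Related Work.}
The closest results are those of \cite{FP,BC}. Amini, Zheng, Sun and Motee \cite{Amini} treat analytic systems, also under a trajectory bound; in \cite{BC} their estimates are reported to be more conservative on polynomial systems. A recent estimate for quadratic systems, which uses only the initial state and the growth rate of the linear flow, is \cite[Prop.~47]{Das}. Its horizon again has the form \eqref{eq:known}. Longer horizons are known under dissipativity \cite{Liu}, and under stability, conservation or nonresonance conditions \cite{WWL,Jennings}, some of them combined with a trajectory bound. We make no spectral assumption. Other works extend the horizon by changing the approximation, through recentring \cite{NJ,Pivot} or analytic continuation \cite{Zhu}. To our knowledge, the dependence of the horizon on the set of bounded trajectories has not been studied.

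Several of our tools are standard. The truncation is a Taylor polynomial in the initial state, so its convergence is governed by complex singularities; see \cite[App.~C]{NJ} and \cite[Prop.~47]{Das}. Weights that decrease in time are a familiar way to track a radius of analyticity \cite{LO}, and the separate treatment of low and high modes is reminiscent of \cite{Bourgain}. The extremal systems use the linear chain trick \cite{MacDonald}, Kronecker sums as in the theory of phase-type distributions \cite{Neuts}, and the explicit iterates of the logistic map \cite{UvN}. For Chebyshev polynomials we refer to \cite{Trefethen}.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prel} recalls the truncation. Section~\ref{sec:main} states the results and outlines the arguments, and Section~\ref{sec:exp} compares them with earlier bounds on two examples. The proofs are in Section~\ref{sec:proofs}, and open questions in Section~\ref{sec:concl}.

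\section{Carleman Linearization}\label{sec:prel}

Let $f$ be a real polynomial vector field on $\R^n$ with $f(0)=0$. Write $x(t;\xi)$ for the solution of $\dot x=f(x)$ with $x(0)=\xi$. Time is always real, but $\xi$ may be complex. The norm $\|\cdot\|$ is the maximum norm or the matrix norm it induces.

Fix $D\ge1$, and let $\alpha(x)$ list the monomials of degrees $1,\dots,D$. Along solutions,
\begin{equation}\label{eq:lift}
 \tfrac{d}{dt}\alpha(x)=A\alpha(x)+B\psi(x),
\end{equation}
where $A,B$ are constant matrices and $\psi$ lists finitely many monomials of degree above $D$. The \emph{truncation} $x_D(t;x_0)$ consists of the degree-one entries of $e^{At}\alpha(x_0)$. Its error on $[0,T]$ is
\[
 \epsilon_D(T):=\sup_{0\le t\le T}\|x(t;x_0)-x_D(t;x_0)\|.
\]
The error of a linear observable $v^Tx$ is at most $\|v\|_1\epsilon_D(T)$.

The following essentially known fact reduces convergence to a question about the complex line through $x_0$. We include a proof in Section~\ref{sec:proofs}.

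\begin{lemma}[Complex initial states]\label{lem:taylor}
Suppose that $x(t;x_0)$ exists on $[0,T]$.
\begin{enumerate}
\item[(i)] Let $\varrho>1$. If $x(t;\lambda x_0)$ exists and has norm at most $b$ for all $t\in[0,T]$ and all complex $|\lambda|\le\varrho$, then $\epsilon_D(T)\le b\varrho^{-D}/(\varrho-1)$.
\item[(ii)] If $x(t;\lambda x_0)$ blows up by time $T$ for some $|\lambda|<1$, then $\epsilon_D(T)$ is unbounded in $D$.
\end{enumerate}
\end{lemma}

\section{Statement and Overview of the Main Results}\label{sec:main}

\subsection{Notation and set up}

Write $f(x)=F_1x+f_{\ge2}(x)$, where $(f_{\ge2})_i=\sum_{|\gamma|\ge2}c_{i\gamma}x^\gamma$. As in \cite{BC}, we measure the two parts by
\[
 \mu_\infty(F_1):=\max_i\Bigl((F_1)_{ii}+\sum_{j\ne i}|(F_1)_{ij}|\Bigr),
 \qquad
 C_2:=\max_i\sum_{|\gamma|\ge2}|c_{i\gamma}|.
\]
Fix $\mu,C>0$. The class $\F(\mu,C)$ consists of all such fields, of any dimension and degree, with $\mu_\infty(F_1)\le\mu$ and $C_2\le C$. Its members satisfy $\|e^{F_1t}\|\le e^{\mu t}$ for $t\ge0$. We put $\bar c:=\max(1,C/\mu)$ and $L:=\log(1/R)$.

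For a set $X_0\subset\R^n$ containing $x_0$, the a priori bound is the hypothesis
\begin{equation}\label{eq:H}
 x(t;\xi)\text{ exists and }\|x(t;\xi)\|\le R\qquad\text{for all }\xi\in X_0,\ t\in[0,T].
\end{equation}
Let $S\subset[-1,1]$ contain $1$, and write $Sx_0=\{sx_0:s\in S\}$. The \emph{guaranteed horizon} is
\[
 T_S(R):=\inf\bigl\{T:\text{ some }f\in\F(\mu,C)\text{ and }x_0\text{ satisfy \eqref{eq:H} with }X_0=Sx_0,\text{ but }\epsilon_D(T)\not\to0\bigr\}.
\]
It is the longest horizon that any theorem with these hypotheses can certify, and it is nondecreasing in $S$. We define $T^{\rm box}_\delta(R)$ in the same way, with $X_0=x_0+[-\delta R,\delta R]^n$.

For the explicit bound, choose an interval $I=[a,1]\supset S$ with $-1\le a<1$. Let $\phi_j$ be the Chebyshev polynomial of degree $j$, transplanted affinely from $[-1,1]$ to $I$. Then $|\phi_j|\le1$ on $I$. The usual estimate on ellipses with foci $a$ and $1$ gives
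\begin{equation}\label{eq:green}
 |\phi_j(\lambda)|\le e^{jg(\varrho)}\quad\text{for }|\lambda|\le\varrho,
 \qquad g(\varrho):=\operatorname{arcosh}\frac{2\varrho+1+|a|}{1-a}.
\end{equation}
For $I=[0,1]$, the value $g(1)$ is
\[
 g_0:=\log(3+2\sqrt2).
\]
Put $S_0:=(S\cup\{0\})\cap I$. Let $\Lambda_d\in[1,\infty]$ be the least constant such that
\[
 \sum_{j=0}^d|b_j|\le\Lambda_d\sup_{s\in S_0}\Bigl|\sum_{j=0}^db_j\phi_j(s)\Bigr|
 \qquad\text{for all }b_0,\dots,b_d\in\C.
\]
It is nondecreasing in $d$, and finite if $S_0$ has more than $d$ points. If $S_0$ contains the $d+1$ Chebyshev nodes of $I$, that is, the images of the points $\cos(i\pi/d)$, then discrete orthogonality gives $\Lambda_d\le2d+1$.

\subsection{Statement of the results}

We begin with a non-asymptotic estimate. It supplies the lower bounds in the two theorems that follow it.

\begin{theorem}[General bound]\label{thm:general}
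Let $f\in\F(\mu,C)$, and assume \eqref{eq:H} with $X_0=Sx_0$. Let $\kappa,\ell\ge1$ be integers such that $\Lambda:=\Lambda_{2^{\kappa-1}}$ satisfies
\begin{equation}\label{eq:small}
 135\,\bar c\,\kappa\ell\,\Lambda^2e^{\ell}R\le1.
\end{equation}
If $\varrho>1$ and
\begin{equation}\label{eq:time}
 \mu T\le(\kappa+1)\ell-2^\kappa g(\varrho),
\end{equation}
then $\epsilon_D(T)\le\varrho^{-D}/(\varrho-1)$ for every $D\ge1$.
\end{theorem}

Below, the constants in $O(\cdot)$ may depend on $\mu$, $C$ and on the fixed set $S$ or width $\delta$.

\begin{theorem}[Finitely many trajectories]\label{thm:finite}
Let $S\subset[-1,1]\setminus\{0\}$ be a fixed set of $m$ points containing $1$. As $R\to0$,
\[
 \mu T_S(R)=\bigl(1+\lceil\log_2(m+1)\rceil\bigr)L+O(\log L).
\]
\end{theorem}

\begin{theorem}[A segment of trajectories]\label{thm:segment}
As $R\to0$,
\[
 \mu T_{[0,1]}(R)=\max_{k=0,1,2,\dots}\bigl\{(k+1)L-2^kg_0\bigr\}+O(\log^2L).
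\]
Moreover, $\mu T_{[a,1]}(R)=L\log_2L+O(L)$ for every fixed $0\le a<1$.
\end{theorem}

\begin{theorem}[A box of trajectories]\label{thm:box}
Let $0<\delta<1/4$. For every $0<R<1$,
\[
 T^{\rm box}_\delta(R)\ge\frac{\delta}{CR}\log\frac2{1+R},
\]
and convergence is geometric below this time. As $R\to0$,
\[
 T^{\rm box}_\delta(R)\le\frac{128\,\delta}{CR}+O(R^{-1/2}).
\]
\end{theorem}

All the upper bounds are witnessed by quadratic systems that satisfy \eqref{eq:H} for all $T$. For a single trajectory, we also record a simple criterion that does not require $R$ to be small.

\begin{proposition}[One trajectory]\label{prop:one}
Let $f\in\F(\mu,C)$ be nonlinear, and let $\mathcal K$ be the set of degrees occurring in $f_{\ge2}$. Assume \eqref{eq:H} with $X_0=\{x_0\}$. Then $\epsilon_D(T)\to0$ geometrically if
\begin{equation}\label{eq:one}
 T<\int_R^\infty\frac{dy}{\mu(y-R)+C\max_{k\in\mathcal K}(y^k+R^k)}.
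\end{equation}
\end{proposition}

\begin{remark}[On the baseline, the regime, and sampling]\label{rem}\leavevmode
\begin{enumerate}
\item \emph{No trajectory bound.} If only $\|x_0\|\le R$ is known, Lemma~\ref{lem:taylor}(i) and Lemma~\ref{lem:local} below give convergence up to time $L/\mu-O(1)$. This is optimal. For $\dot x=\mu x-Cx^2$ and $x_0=R$, the solution from $-rx_0$, $0<r<1$, blows up at time $\mu^{-1}\log(1+\mu/(CrR))$, and Lemma~\ref{lem:taylor}(ii) applies.

\item \emph{Why $R$ should be small.} If $CR\ge\mu$, the same equation keeps the whole interval $[0,R]$ invariant. Letting $r\to1$, we see that the horizon \eqref{eq:known} for quadratic systems is then optimal, even given \eqref{eq:H} on the segment. Any gain is confined to $CR<\mu$.

\item \emph{Sampling the segment.} The proof of the lower bound for $T_{[0,1]}$ uses \eqref{eq:H} only at a set of Chebyshev nodes, of which at most $L/g_0<0.57L$ are nonzero. Up to $O(\log^2L)$, these trajectories are worth as much as the whole segment.
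\end{enumerate}
\end{remark}

\subsection{Proof overview}

Take $\mu=C=1$. The argument for Theorems~\ref{thm:general}--\ref{thm:segment} has four steps.
\begin{enumerate}
\item \textbf{Expansion along the line.} We expand $\lambda\mapsto x(t;\lambda x_0)$ in the polynomials $\phi_j$. By Lemma~\ref{lem:taylor} and \eqref{eq:green}, it suffices to show that the coefficients decay fast enough in $j$.

\item \textbf{A staircase of weights.} Near time $kL$, the $j$-th coefficient should have size at most about $R^{\lceil j/2^k\rceil}$. These bounds are compatible with multiplication, so they define a Banach algebra. We interpolate linearly between the exponents for $k$ and $k+1$.

\item \textbf{Low and high degrees.} During stage $k$, the weights of degree above $2^k$ decrease fast enough to absorb the linear growth $e^t$. The weights of degree at most $2^k$ stay constant. The corresponding coefficients are recovered from the a priori bound by interpolation, which is possible while $2^k\le m$. When the stages end, the flow is still small on a complex disc, and needs up to $L$ more units of time to become large.

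\item \textbf{Extremal systems.} We alternate a multiplication with a linear amplifier of gain about $1/R$ and delay about $L$. For finite $S$, this builds the polynomial $\lambda\prod_{s\in S}(\lambda-s)$ in $\lceil\log_2(m+1)\rceil$ rounds. It vanishes on $S$, so it can be amplified once more without violating \eqref{eq:H}, and this forces blow-up at another $\lambda$. For the segment we iterate $\xi\mapsto4\xi(1-\xi)$, which preserves $[0,1]$ and sends negative points to infinity.
\end{enumerate}
Theorem~\ref{thm:box} has a separate, shorter proof. Opposite corners of the box control the whole matrix $e^{F_1t}$, so the logarithmic norm is not needed.

\section{Examples and comparison}\label{sec:exp}

\subsection{Example 1: Van der Pol system}

Consider the benchmark of \cite{BC},
\[
 \dot x_1=x_1-x_1^3/3-x_2,\qquad \dot x_2=x_1,\qquad x_0=(1/2,0)^T.
\]
Here $\mu=2$, $C=1/3$ and $\mathcal K=\{3\}$. We first certify a trajectory bound. While $x_1\ge0$,
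\[
 \tfrac d{dt}\bigl(x_1^2+(x_2-\tfrac23)^2\bigr)=2x_1\bigl(x_1-\tfrac13x_1^3-\tfrac23\bigr)\le0,
\]
and the differentiated quantity starts at $25/36$. Hence $x_1\le5/6$, $0\le x_2\le5t/6$ and $x_1\ge1/2-5t^2/12$. The last bound keeps $x_1$ positive on $[0,1]$, so \eqref{eq:H} holds there with $R=5/6$. The integral \eqref{eq:one} is then
\[
 \int_{5/6}^\infty\frac{3\,dy}{y^3+6y-955/216}\approx0.997.
\]
Thus the truncation converges geometrically on $[0,0.99]$. The horizons reported in \cite{BC} are about $0.56$ for their own bound and for \cite[Th.~4.2]{FP}, and $0.641$ for \cite[Th.~4.3]{FP}. Comparison with the scalar equation $\dot y=2y+y^3/3$, $y(0)=1/2$, which uses no trajectory bound, gives $\frac14\log25\approx0.805$.

\subsection{Example 2: the weakly nonlinear regime}

Let $\mu=C=1$ and $R=10^{-20}$. Take for $S$ the $m=2^{\kappa-1}$ nonzero Chebyshev nodes of $[0,1]$, so that $\Lambda\le2m+1$. Letting $\varrho\to1$ in Theorem~\ref{thm:general} gives the following horizons, rounded down, for every system in $\F(1,1)$. The horizon \eqref{eq:known} is at most $46.1$.
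\begin{center}
\begin{tabular}{lcccc}
\toprule
number $m$ of trajectories & 1 & 2 & 4 & 8\\
\midrule
$\ell$ & 35 & 33 & 32 & 30\\
certified horizon & 66.4 & 91.9 & 113.8 & 121.7\\
\bottomrule
\end{tabular}
\end{center}
For a box with $\delta=0.1$, Theorem~\ref{thm:box} gives $6.9\cdot10^{18}$.

\subsection{Discussion}

The constant in \eqref{eq:small} is crude, and Theorem~\ref{thm:general} improves on \eqref{eq:known} only for very small $R$. Its purpose is to identify the optimal horizons. Example~1 shows that the trajectory bound can also help at moderate $R$. In all cases, convergence is asserted only on intervals where \eqref{eq:H} holds.

\section{Proofs}\label{sec:proofs}

\subsection{Elementary estimates}

We repeatedly use the variation-of-parameters formula
\begin{equation}\label{eq:voc}
 x(t)=e^{F_1t}x(0)+\int_0^te^{F_1(t-s)}f_{\ge2}(x(s))\,ds,
\end{equation}
together with the comparison principle for scalar integral inequalities.

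\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
For small $|\lambda|$, holomorphic dependence on initial data gives $x(t;\lambda x_0)=\sum_{j\ge1}q_j(t)\lambda^j$ on $[0,T]$. Along this solution the last term of \eqref{eq:lift} is $O(\lambda^{D+1})$, so $x(t;\lambda x_0)-x_D(t;\lambda x_0)=O(\lambda^{D+1})$. Since $x_D(t;\lambda x_0)$ is a polynomial of degree at most $D$ in $\lambda$,
\[
 x_D(t;x_0)=q_1(t)+\dots+q_D(t).
\]
In case (i), Cauchy's estimate gives $\|q_j(t)\|\le b\varrho^{-j}$, and we sum over $j>D$.

For (ii), suppose that $\epsilon_D(T)$ is bounded. Then so is $\sup_{t\le T}\|q_j(t)\|$. For $|\lambda|<1$, the series $\sum q_j(t)\lambda^j$ is therefore continuous in $t$ and holomorphic in $\lambda$. It satisfies \eqref{eq:voc} with initial value $\lambda x_0$ for small $\lambda$, hence for all $|\lambda|<1$ by the identity theorem. So none of these solutions blows up by time $T$.
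\end{proof}

Let $\A$ be a commutative complex Banach algebra, and give $\A^n$ the maximum norm. A polynomial field acts on $\A^n$, and $\dot X=f(X)$ has unique local solutions there.

\begin{lemma}[Local estimate]\label{lem:local}
Let $f\in\F(1,\bar c)$ with $\bar c\ge1$. If $\|X(0)\|\le N$ and $2\bar cNe^\tau\le1$, then the solution exists in $\A^n$ on $[0,\tau]$, and there
\[
 \|X(t)\|\le1,\qquad\|X(t)-e^{F_1t}X(0)\|\le2\bar cN^2e^{2t}.
\]
\end{lemma}

\begin{proof}
The norm of $e^{F_1t}$ on $\A^n$ is at most its largest absolute row sum, hence at most $e^t$. Also $\|f_{\ge2}(X)\|\le\bar c\|X\|^2$ for $\|X\|\le1$. As long as $\|X\|\le1$, formula \eqref{eq:voc} therefore bounds $\|X(t)\|$ by the solution of $\dot y=y+\bar cy^2$, $y(0)=N$, namely
\[
 y(t)=\frac{Ne^t}{1-\bar cN(e^t-1)}.
\]
On $[0,\tau]$ the denominator exceeds $1/2$, so $y<1$ and the solution continues. The integral in \eqref{eq:voc} has norm at most $y(t)-Ne^t\le2\bar cN^2e^{2t}$.
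\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
By monotone convergence, \eqref{eq:one} remains true for some $\varrho>1$ when $y^k$ is replaced by $\varrho^{k-1}y^k$. Hence the solution of
\[
 \dot y=\mu(y-R)+C\max_{k\in\mathcal K}(\varrho^{k-1}y^k+R^k),\qquad y(0)=R,
\]
exists on $[0,T]$. For $0<|\lambda|\le\varrho$, put $r(t)=\lambda^{-1}x(t;\lambda x_0)-x(t;x_0)$. Then $r(0)=0$, and estimating each monomial separately gives
\[
 \|\dot r-F_1r\|\le C\max_{k\in\mathcal K}\bigl(\varrho^{k-1}(R+\|r\|)^k+R^k\bigr).
\]
Thus $\|r\|\le y-R$ and $\|x(t;\lambda x_0)\|\le\varrho\,y(T)$. Apply Lemma~\ref{lem:taylor}(i).
\end{proof}

\subsection{The staircase weights}

Fix integers $\kappa,\ell\ge1$. For $t=k\ell+\theta$, with $k\in\{0,\dots,\kappa-1\}$ and $0\le\theta\le\ell$, define
\[
 \omega_j(t):=(\ell-\theta)\Bigl\lceil\frac j{2^k}\Bigr\rceil+\theta\Bigl\lceil\frac j{2^{k+1}}\Bigr\rceil,\qquad j\ge0.
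\]
The two definitions at a common endpoint of consecutive stages agree.

\begin{lemma}[Properties of the weights]\label{lem:weights}\leavevmode
\begin{enumerate}
\item[(i)] $\omega_j(t)$ is nonincreasing in $t$, and nondecreasing and subadditive in $j$. Also $\omega_0=0$ and $\omega_j\ge\ell$ for $j\ge1$.
\item[(ii)] On $[k\ell,(k+1)\ell]$, we have $\omega_j=\ell$ for $1\le j\le2^k$, while $\omega_j$ has slope at most $-1$ for $j>2^k$.
\item[(iii)] $\omega_j(t)\ge j\,2^{-\kappa}\bigl((\kappa+1)\ell-t\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the corresponding properties of the ceiling function. For (ii), the slope is $-\lfloor q/2\rfloor$ with $q=\lceil j/2^k\rceil$. For (iii), dropping the ceilings gives $\omega_j(t)\ge j\,2^{-k-1}u$, where $u=(k+2)\ell-t\ge\ell$. With $i=\kappa-k-1$, we have $2^iu\ge u+i\ell=(\kappa+1)\ell-t$.
\end{proof}

Let $\A_t$ be the space of functions $\sum_{j\ge0}b_j\phi_j$ on $I$ with finite norm
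\[
 \Bigl\|\sum_jb_j\phi_j\Bigr\|_t:=\sum_j|b_j|e^{\omega_j(t)}.
\]
Since $2\phi_i\phi_j=\phi_{i+j}+\phi_{|i-j|}$ and $\omega_{|i-j|}\le\omega_{i+j}\le\omega_i+\omega_j$, it is a Banach algebra. The norms decrease with $t$. If $|\phi_j(\lambda)|\le e^{\omega_j(t)}$ for all $j$, then evaluating the series at $\lambda$ is a homomorphism $\A_t\to\C$ of norm at most one. It therefore maps solutions in $\A_t^n$ to solutions in $\C^n$. This applies in particular to every $\lambda\in I$.

\subsection{General bound}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Rescale time so that $\mu=1$; then $f\in\F(1,\bar c)$. Put $g=g(\varrho)$, $\eta=Re^\ell$ and $N=3\Lambda\eta$. By \eqref{eq:small},
\begin{equation}\label{eq:N}
 \bar cN\le\tfrac1{45},\qquad15\bar cN^2\kappa\ell\le\eta.
\end{equation}
Let $Q_d$ be the projection that keeps the terms $b_j\phi_j$ with $j>d$, and put $d_t=2^{\lfloor t/\ell\rfloor}$. Let $X(t)$ solve $\dot X=f(X)$, starting from the function $\lambda\mapsto\lambda x_0$.

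\emph{Step 1: induction on time.} We claim that, for every integer $0\le t\le\min(T,\kappa\ell)$, $X(t)$ exists and
\begin{equation}\label{eq:ind}
 \|X(t)\|_t\le N,\qquad\|Q_{d_t}X(t)\|_t\le15\bar cN^2t.
\end{equation}
The function $X(0)$ has degree at most one and is bounded by $R$ on $I$. So $Q_1X(0)=0$ and $\|X(0)\|_0\le\Lambda Re^\ell\le N$.

Suppose that \eqref{eq:ind} holds at $t$, and that $t+1\le\min(T,\kappa\ell)$. Write $d=d_t\le2^{\kappa-1}$. By \eqref{eq:N}, Lemma~\ref{lem:local} applies in $\A_t$ with $\tau=1$. Since $2e^2<15$, it gives
\[
 X(t+1)=e^{F_1}X(t)+Y,\qquad\|Y\|_t\le15\bar cN^2.
\]
The projection $Q_d$ commutes with $e^{F_1}$. By Lemma~\ref{lem:weights}(ii),
\begin{align*}
 \|Q_dX(t+1)\|_{t+1}&\le e^{-1}\|Q_dX(t+1)\|_t\\
 &\le\|Q_dX(t)\|_t+15\bar cN^2\le15\bar cN^2(t+1)\le\eta.
\end{align*}
As $d_{t+1}\ge d$, this proves the second inequality of \eqref{eq:ind} at $t+1$.

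By Lemma~\ref{lem:weights}(i), it also shows that $Q_dX(t+1)$ is bounded on $I$ by $e^{-\ell}\eta=R$. At $s\in S_0$, the value of $X(t+1)$ is $x(t+1;sx_0)$, which has norm at most $R$ by \eqref{eq:H} and $f(0)=0$. Hence $X(t+1)-Q_dX(t+1)$, a polynomial of degree at most $d$, is bounded by $2R$ on $S_0$. The weights satisfy $\omega_j(t+1)\le\ell$ for $j\le d$, so its norm in $\A_{t+1}^n$ is at most $2\Lambda Re^\ell=2\Lambda\eta$. Therefore $\|X(t+1)\|_{t+1}\le2\Lambda\eta+\eta\le N$, which completes the induction.

\emph{Step 2: complex solutions up to time $\kappa\ell$.} Let $|\lambda|\le\varrho$, and let $t\le\min(T,\kappa\ell)$ be an integer. Lemma~\ref{lem:weights}(iii) and \eqref{eq:time} give $\omega_j(t)\ge jg$. By \eqref{eq:green}, evaluation at $\lambda$ is thus a homomorphism on $\A_t$ of norm at most one. By \eqref{eq:ind} and Lemma~\ref{lem:local}, the solution $X$ exists in $\A_t^n$ on $[t,t+1]$ and has norm at most one. Evaluating on these successive intervals, we find that $x(\cdot\,;\lambda x_0)$ exists and has norm at most one on $[0,\min(T,\kappa\ell)]$.

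\emph{Step 3: the remaining time.} Suppose that $T>\kappa\ell$. Then $\tau:=\ell-2^\kappa g\ge T-\kappa\ell>0$. For $j\ge1$ and $q=\lceil j/2^\kappa\rceil$, we have
\[
 jg-\omega_j(\kappa\ell)\le q(2^\kappa g-\ell)\le-\tau.
\]
Write $X(\kappa\ell)=\sum_jb_j\phi_j$, with $b_j\in\C^n$. Its value at $\lambda=0$ is zero. Hence, for $|\lambda|\le\varrho$ and each coordinate $i$,
\[
 |x_i(\kappa\ell;\lambda x_0)|\le\sum_{j\ge1}|(b_j)_i|\,|\phi_j(\lambda)-\phi_j(0)|\le2Ne^{-\tau}.
\]
Since $4\bar cN\le1$, Lemma~\ref{lem:local} with $\A=\C$ continues this solution for a further time $\tau$, with norm at most one.

In either case, Lemma~\ref{lem:taylor}(i) applies with $b=1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:finite}]
Take $I=[-1,1]$, $\varrho=2$ and $\kappa=\lceil\log_2(m+1)\rceil$. The set $S_0$ has $m+1>2^{\kappa-1}$ points, so $\Lambda$ is finite and independent of $R$. With $\ell=\lfloor L-2\log L\rfloor$, the left side of \eqref{eq:small} is $O(1/L)$. For small $R$, Theorem~\ref{thm:general} therefore gives $\mu T_S(R)\ge(\kappa+1)L-O(\log L)$.
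\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:segment}]
Take $S=I=[a,1]$, and let $\kappa$ maximize $(k+1)L-2^kg(1)$. The increments of this sequence are $L-2^kg(1)$. So, for large $L$,
\[
 \kappa\ge1,\qquad2^{\kappa-1}g(1)\le L\le2^\kappa g(1),
\]
and the maximum is $L\log_2L+O(L)$. Moreover $\Lambda\le2^\kappa+1=O(L)$. With $\ell=\lfloor L-4\log L\rfloor$, the left side of \eqref{eq:small} is $O(L^{-1}\log L)$. Apply Theorem~\ref{thm:general} and let $\varrho\to1$. This gives
\[
 \mu T_{[a,1]}(R)\ge(\kappa+1)\ell-2^\kappa g(1)=(\kappa+1)L-2^\kappa g(1)-O(\log^2L).\qedhere
\]
\end{proof}

\subsection{Amplifiers and a trigger}\label{sub:gadgets}

The change $x(t)\mapsto(C/\mu)x(t/\mu)$ identifies the quadratic systems of $\F(\mu,C)$ with those of $\F(1,1)$, and replaces $R$ by $CR/\mu$. It shifts $L$ by a constant, which is absorbed in our error terms. For the upper bounds we may thus assume $\mu=C=1$, with $R$ small.

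We build systems by appending coordinates. An \emph{input} is a polynomial $u$ of degree at most two in the existing coordinates, with no constant term, whose linear coefficients and quadratic coefficients each have absolute sum at most one. An \emph{amplifier} is a block
\begin{equation}\label{eq:amp}
 \dot y_0=-y_0+u,\qquad\dot y_i=-Ky_i+(K+1)y_{i-1}\quad(1\le i\le J),
\end{equation}
with $K>0$ and zero initial values. Its \emph{output} is $y_J$. Each of its rows contributes at most $1$ to $\mu_\infty$ and to $C_2$, so appending it keeps the system in $\F(1,1)$.

\begin{lemma}[Amplifier]\label{lem:amp}
Given a gain $G>1$ and a tolerance $0<\varepsilon\le1/2$, one can choose $J,K$ so that the following hold.
\begin{enumerate}
\item[(i)] The output is $G\E u$, where $\E u(t)=\int_0^tu(t-s)\chi(s)\,ds$ and $\chi$ is a probability density on $[0,\infty)$. Also $|y_i|\le G\sup|u|$ for all $i$.
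\item[(ii)] If $u\ge0$ always and $u\ge b$ from time $t_0$ on, then $\E u\ge(1-\varepsilon)b$ from time $t_0+\Delta$ on, where $\Delta=\log G+\log(2/\varepsilon)+1$.
\item[(iii)] If $K+1$ is replaced by $K$ in \eqref{eq:amp}, the output is $\E u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $K=1/(G^{1/J}-1)$. Solving \eqref{eq:amp} row by row shows that $y_i$ is $(1+1/K)^i$ times the convolution of $u$ with a probability density. This is the density of a sum of independent exponential variables, one of rate $1$ and $i$ of rate $K$. This proves (i) and (iii).

The first variable exceeds $\log(2/\varepsilon)$ with probability $\varepsilon/2$. As $J\to\infty$, the sum of the other $J$ has mean $J/K\to\log G$ and variance $J/K^2\to0$. For large $J$, it exceeds $\log G+1$ with probability at most $\varepsilon/2$. Thus $\chi$ has mass at least $1-\varepsilon$ on $[0,\Delta]$, which gives (ii).
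\end{proof}

A \emph{trigger} attached to a coordinate $z$ is a new coordinate $w$ with
\[
 \dot w=-2w+w^2+z,\qquad w(0)=0.
\]
It also keeps the system in $\F(1,1)$. If $|z|\le R\le1$ at all times, then $[-R,R]$ is invariant for $w$. If instead $z\ge2$ from time $t_0$ on, then $\dot w\ge(w-1)^2+1$ from then on, so $w$ blows up by time $t_0+\pi$.

\subsection{Extremal systems}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:finite}]
Put $\kappa=\lceil\log_2(m+1)\rceil$. Let $\E$ and $\Delta\le L+3$ belong to an amplifier of gain $1/R$ and tolerance $1/2$. Define
\[
 h_0=1,\qquad h_{k+1}=\E(h_k^2).
\]
By Lemma~\ref{lem:amp}, $0\le h_k\le1$, and $h_k(t)\ge2^{1-2^k}$ for $t\ge k\Delta$.

First we show that $h_k(t)$ is a coordinate of $e^{U_kt}v_k$, for some $U_k,v_k$ with $\mu_\infty(U_k)\le0$ and $\|v_k\|\le1$. For $k=0$, take $U_0=0$ and $v_0=1$. Given $U_k,v_k$, the function $h_k^2$ is a coordinate of the linear system with matrix $U_k\otimes\mathrm{Id}+\mathrm{Id}\otimes U_k$ and initial state $v_k\otimes v_k$. This matrix has logarithmic norm at most $2\mu_\infty(U_k)\le0$. Feed that coordinate into the block of Lemma~\ref{lem:amp}(iii), whose rows contribute $0$ to the logarithmic norm. The result is the required $U_{k+1},v_{k+1}$.

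Next we construct a system and a state $x_0$ such that, for every $\lambda\in[-1,1]$, the solution from $\lambda x_0$ stays bounded by $R$ and has coordinates
\[
 z_{k,j}(t)=R\lambda^jh_k(t),\qquad0\le k\le\kappa,\quad1\le j\le2^k.
\]
For $j=1$, include the linear system with matrix $U_k$ as an independent block, and let the corresponding part of $x_0$ be $Rv_k$. For $2\le j\le2^{k+1}$, write $j=j'+j''$ with $1\le j',j''\le2^k$. Let $z_{k+1,j}$ be the output of a copy of the above amplifier with input
\[
 z_{k,j'}z_{k,j''}=R^2\lambda^jh_k^2.
\]
This input is bounded by $R^2$, so all coordinates of the amplifier are bounded by $R$.

Finally, let $\Pi(\lambda)=\sum_{j=1}^{m+1}\Pi_j\lambda^j$ be a real multiple of $\lambda\prod_{s\in S}(\lambda-s)$. Normalize it so that $\sum_j|\Pi_j|=1$ and $b:=\Pi(\lambda_*)>0$ for some fixed $\lambda_*\in(-1,1)$. Since $m+1\le2^\kappa$, we may use the input
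\[
 \sum_j\Pi_jz_{\kappa,j}=R\,\Pi(\lambda)h_\kappa(t).
\]
Feed it into an amplifier of tolerance $1/2$ and gain $G=2^{2^\kappa+1}/(bR)$, and attach a trigger to the output.

For $\lambda\in S$ the input vanishes identically, and so do the last amplifier and the trigger. Thus \eqref{eq:H} holds for all $T$. For $\lambda=\lambda_*$, the output is at least $\frac12GRb\,2^{1-2^\kappa}=2$ from time $\kappa\Delta+\log G+3$ on. The trigger therefore blows up by time $(\kappa+1)L+O(1)$. Lemma~\ref{lem:taylor}(ii) gives $T_S(R)\le(\kappa+1)L+O(1)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:segment}]
Since $T_{[a,1]}\le T_{[0,1]}$ for $0\le a<1$, it suffices to treat $[0,1]$. Let $L\ge15$, and let $\kappa$ be the least integer with $2^\kappa g_0\ge L+11$. Put $k=\kappa-1$. Then
\[
 2^\kappa g_0<2L+22,\qquad2^k\le L.
\]
Start with a constant coordinate, $\dot z_0=0$, whose entry in $x_0$ is $R$. For $0\le i<k$, let $z_{i+1}$ be the output of an amplifier with input $Rz_i-z_i^2$, gain $4/R$ and tolerance $\varepsilon=1/L$. Its delay is $\Delta=L+O(\log L)$. Feed $z_k^2$ into a last amplifier, of tolerance $1/2$ and gain $G$ given by
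\[
 \log G=\max\{1,\ 2L+11-2^\kappa g_0\}.
\]
Note that $G\le1/R$ and $\log G\le2L+23-2^\kappa g_0$. Attach a trigger to its output.

Along the solution from $\lambda x_0$, the functions $\xi_i=z_i/R$ satisfy
\[
 \xi_0=\lambda,\qquad\xi_{i+1}=\E\bigl(4\xi_i(1-\xi_i)\bigr).
\]
If $\lambda\in[0,1]$, then every $\xi_i$ stays in $[0,1]$. The inputs of the first $k$ amplifiers lie in $[0,R^2/4]$, and the last input lies in $[0,R^2]$. By Lemma~\ref{lem:amp}(i), all amplifier coordinates are bounded by $R$, and then so is the trigger. Thus \eqref{eq:H} holds for all $T$.

Now take $\lambda=-(1-\varepsilon)$, and put $\sigma(b)=4b(1+b)$. Then $-\xi_{i+1}=\E\sigma(-\xi_i)$, so all the $\xi_i$ are nonpositive. By Lemma~\ref{lem:amp}(ii), $-\xi_i\ge b_i$ from time $i\Delta$ on, where
\[
 b_0=1-\varepsilon,\qquad b_{i+1}=(1-\varepsilon)\sigma(b_i).
\]
We have $\sigma(rb)\ge r^2\sigma(b)$ for $0\le r\le1$ and $b\ge0$. Also $\sigma(\sinh^2v)=\sinh^2(2v)$ and $\sinh^2(g_0/2)=1$. Induction on $i$ therefore gives
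\[
 b_k\ge(1-\varepsilon)^{2^{k+1}-1}\sinh^2(2^{k-1}g_0)\ge\tfrac1{96}\,e^{2^kg_0}.
\]
Here we used $(1-1/L)^{2L}\ge1/16$ and $\sinh^2(v/2)\ge e^v/6$ for $v\ge g_0$. From time $k\Delta+\log G+3$ on, the last output is consequently at least
\[
 \tfrac12GR^2b_k^2\ge\frac{e^{11}}{2\cdot96^2}>2.
\]
The trigger blows up by time
\[
 k\Delta+\log G+3+\pi\le(\kappa+1)L-2^\kappa g_0+O(\log^2L).
\]
The main term is at most the maximum in the statement, and Lemma~\ref{lem:taylor}(ii) completes the proof.
\end{proof}

\subsection{Boxes of initial states}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
\emph{Lower bound.} Assume \eqref{eq:H} on the box, and put
\[
 \nu=\frac{CR}\delta,\qquad\beta(t)=1+CR\int_0^t\|e^{F_1s}\|\,ds.
\]
For $\xi$ in the box and $t\le T$, formula \eqref{eq:voc} and $R<1$ give $\|e^{F_1t}\xi\|\le R\beta(t)$. Apply this to $\xi=x_0\pm\delta Rv$, with $v$ real and $\|v\|\le1$, and subtract. We obtain $\|e^{F_1t}\|\le\beta(t)/\delta$, so $\dot\beta\le\nu\beta$. Therefore
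\[
 \|e^{F_1t}\|\le e^{\nu t}/\delta,\qquad\|e^{F_1t}x_0\|\le Re^{\nu t}\qquad(0\le t\le T).
\]
The matrix bound also holds on $\C^n$, since the induced norm is the largest absolute row sum in both cases.

For $|\lambda|\le\varrho$, put $Y(t)=\|x(t;\lambda x_0)\|/R$. While $RY\le1$, formula \eqref{eq:voc} gives
\[
 Y(t)\le\varrho e^{\nu t}+\nu\int_0^te^{\nu(t-s)}Y(s)^2\,ds.
\]
So $Y\le y$, where $\dot y=\nu(y+y^2)$ and $y(0)=\varrho$. Since $y/(1+y)=\varrho e^{\nu t}/(1+\varrho)$, we have $Ry<1$ as long as
\[
 e^{\nu t}<\frac{1+1/\varrho}{1+R}.
\]
If $\nu T<\log(2/(1+R))$, this holds on $[0,T]$ for some $\varrho>1$. Lemma~\ref{lem:taylor}(i) then gives geometric convergence.

\emph{Upper bound.} Normalize $\mu=C=1$ as in Section~\ref{sub:gadgets}. Put $G=1/(4\delta)>1$ and $K=1/(G-1)$, and consider the planar system
\[
 \dot w=-\tfrac14GRw+Rz-z^2,\qquad\dot z=K(Gw-z),\qquad x_0=(2\delta R,\,R/2).
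\]
It belongs to $\F(1,1)$. The rectangle $[0,R/G]\times[0,R]$ contains the box, and is forward invariant because $0\le z(R-z)\le R^2/4$ on it. So \eqref{eq:H} holds for all $T$.

Along the solution from $-x_0/2$, the function $Z=-z$ satisfies
\[
 \ddot Z+K'\dot Z=KG\bigl(\tfrac34RZ+Z^2\bigr),\qquad Z(0)=R/4,\quad\dot Z(0)=0,
\]
where $K'=K+GR/4\le2K$ for small $R$. In particular $\dot Z\ge0$. Suppose that $Z(t_0)=b$. Then $\ddot Z+K'\dot Z\ge KGb^2$ from time $t_0$ on. Integrating twice, and using $e^{-r}\ge(2-r)/(2+r)$ for $r\ge0$, we get
\[
 Z(t_0+s)-b\ge\frac{KGb^2}{K'^2}\bigl(K's-1+e^{-K's}\bigr)\ge\frac{KGb^2s^2}{2+K's}.
\]
Since $KG\ge1$, the right side is at least $b$ when $s=2b^{-1/2}+4/(Gb)$. So $Z$ doubles within this time. Summing over $b=2^iR/4$, $i\ge0$, shows that $Z$ blows up by time $128\delta/R+14R^{-1/2}$. Apply Lemma~\ref{lem:taylor}(ii) and undo the normalization.
\end{proof}

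\section{Conclusion and Further Work}\label{sec:concl}

For weakly nonlinear systems with a positive bound on the logarithmic norm, an a priori bound carries much more information than the estimates of \cite{FP,BC} extract. How much depends on the set of initial states for which it is known. We have determined the optimal horizon to leading order for finitely many collinear states and for segments, and up to an absolute constant for boxes of fixed relative width.

Three questions remain. First, the extremal systems for Theorems~\ref{thm:finite} and~\ref{thm:segment} have dimension and $\|F_1\|$ that grow as $R\to0$. Our lower bounds hold regardless, but we do not know whether they are optimal when either quantity is fixed. Second, the constant in Theorem~\ref{thm:box} is not determined. Third, use in a reachability tool would require a version of Theorem~\ref{thm:general} with constants good enough for moderate $R$.

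\end{document}
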